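\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Vb}{V_{\mathrm{bl}}}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\em Proof:}}{\hfill$\blacksquare$\par\medskip}

\title{Surveillance-Evasion Without Observations:\\ Minimum Expected-Time Escape from an Unseen Agile Pursuer}
\author{Claude}
\date{Autonomous unpublished manuscript}

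\begin{document}
\maketitle

\begin{abstract}
An evader that never observes an agile pursuer is shown to achieve the same worst-case escape time, in expectation, as an evader with full information, even though the pursuer watches it continuously.
It suffices to draw a route at random before play begins.
The result holds in every dimension under two conditions.
The surveillance region, the pursuer's velocity set and the set of its possible starting positions are convex, with the last meeting the interior of the first.
The evader's velocity profiles form a compact family in which every maneuver can also be spread over a longer time, as for vehicles with bounded acceleration in obstacle-free space.
For the prying pedestrian game, in which a Dubins car escapes from a disc centered on a slower pursuer, the value and optimal random routes are found explicitly for all parameters.
When the pursuer has more than half the evader's speed, the solution contains a focal line and corrects the one given earlier.
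From a known start on this line, inside the disc, every optimal random route steers by a telegraph process with the same explicit rate, and reverses its turn infinitely often in finite time.
\end{abstract}

\section{Introduction}

A small drone can watch a car from a height at which the driver cannot see it.
Differential-game models of such encounters usually give both players the full state, so that the escape strategies they produce rely on measurements the evader may not have.
Isaacs identified the treatment of incomplete information as a central difficulty of the subject \cite[Ch.~12]{Isaacs}.
In surveillance-evasion, the first question it raises is how much time the evader loses by not seeing its pursuer.

Surveillance-evasion games go back to Dobbie \cite{Dobbie} and to Lewin and Breakwell \cite{LB}, whose pursuer is turn-limited.
Braun, Molloy and Shames \cite{BMS} introduced the \emph{prying pedestrian} game, in which an agile pursuer tries to stay within a fixed range of a faster Dubins car.
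They found that the solution changes character when the speed ratio $\mu=v_p/v_e$ passes $1/2$.
They concluded that the evader can play optimally with bearing measurements below this threshold, and that it also needs range measurements above it.
A geometric description for $\mu\le 1/2$ is given in \cite{BCMS}, where it is noted that the dependence on the speed ratio had only been observed numerically.
The effect of sampling the measurements is simulated in \cite{BMBS}.
Recently, Rubio and Ruiz \cite{RR} solved a game with two pursuers and an agile evader, and found that open-loop escape is optimal, up to an arbitrarily small loss, when the initial positions are known.

Random open-loop controls have been studied in other settings.
Gilles and Vladimirsky \cite{GV} randomize routes against observers that do not react during play.
Closest to our main result is the stochastic program synthesis of Krasovskii and his school \cite{KK}.
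For linear games with a \emph{fixed} terminal time and a convex cost, it represents the value through a random open-loop disturbance that is answered causally.
There, convexity allows several causal responses to be averaged into one without loss.
This fails for escape times, since the average of two pursuer paths may lose contact almost as soon as the worse of the two does.

Our main contribution is Theorem~\ref{thm:main}: under Assumption~\ref{ass:main} below, observations have no value to the evader when the payoff is the expected escape time.
This remains true when the evader knows only that the pursuer starts in a convex set that meets the interior of the surveillance region.
The proof averages pursuer strategies on a slowed clock, which turns a mean surveillance time into a guaranteed one.
It also shows that the full-information value is concave in the pursuer's position inside the region.

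We then make the theorem explicit for the prying pedestrian game.
Theorem~\ref{thm:dubins} gives the value for every radius and every $0<\mu<1$, together with optimal random routes.
For $\mu\le1/2$ it confirms the trajectories of \cite{BMS}.
For $\mu>1/2$ it shows that the universal surface placed ahead of the evader in \cite{BMS} is not optimal.
Its place is taken by a focal line, a type of singular arc known from the homicidal chauffeur game \cite{Merz}.
Theorem~\ref{thm:unique} shows that, from points of this line inside the disc, the optimal random steering is unique apart from its initial sign.
Random telegraph steering is a familiar \emph{model} of evasion \cite{Zarchan}.
Here it is forced by optimality, and its switches accumulate as in Fuller's problem \cite{Fuller}.
Thus $1/2$ is the speed ratio above which, from some known starts, an evader without measurements has to randomize.

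Section~\ref{sec:problem} sets up the games, and Section~\ref{sec:general} proves the general theorem.
Section~\ref{sec:dubins} treats the Dubins car.
Examples and the comparison with \cite{BMS} are in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} concludes.
Two technical arguments are placed in the appendix.

\emph{Notation:} The Euclidean norm is $|\cdot|$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$.
Expectation under $\pi$ is $\E_\pi$.
For an angle $\phi$ we put $m(\phi)=[\cos\phi,\sin\phi]^\top$ and $n(\phi)=[-\sin\phi,\cos\phi]^\top$.

\section{Problem Formulation}\label{sec:problem}

In this section, we define the game for a general vehicle and then specialize it to the Dubins car.
Let $X\in\R^d$ be the position of the pursuer minus that of the evader, in a frame that does not rotate. Then
\begin{align}
\dot X(t)=w(t)-v(t),
\end{align}
where the agile pursuer selects its velocity $w(t)$ freely from a set $\cW$.
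The evader's velocity profile $v:\R_{\ge0}\to\R^d$, called its \emph{route}, belongs to a family $\cR$.
The evader is under surveillance while $X\in\cS$.

\begin{assumption}\label{ass:main}
(i) The set $\cS\subset\R^d$ is closed and convex, and $\cW\subset\R^d$ is nonempty, compact and convex.
(ii) The family $\cR$ is a nonempty set of continuous functions that is compact under locally uniform convergence.
(iii) If $v\in\cR$, and $s:\R_{\ge0}\to\R_{\ge0}$ is nondecreasing and $1$-Lipschitz with $s(0)=0$, then $v\circ s\in\cR$.
\end{assumption}

Condition (iii) does not ask the evader to reduce its speed.
It asks that the evader be able to pass through the same velocities in a more leisurely way.
By the Arzel\`a--Ascoli theorem, (ii) and (iii) hold for the family of all $a$-Lipschitz profiles that have a given initial value and remain in a given closed set of velocities.
If that set is a circle, the evader is a Dubins car.
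Other choices give vehicles with throttle and brakes, or aircraft with a limited climb angle.

\subsection{Game of Degree with a Blind Evader}

A pursuer \emph{strategy} $\alpha$ consists of a start $X_0\in\cS$ and a Borel map $w:\R_{\ge0}\times\cR\to\cW$ that is \emph{causal}, meaning that $w(t,v)=w(t,v')$ whenever $v=v'$ on $[0,t]$.
It produces the trajectory and escape time
\begin{align}
X^\alpha(t,v)=X_0+\int_0^t\big(w(t',v)-v(t')\big)\,\dd t',\qquad
T(\alpha,v)=\inf\{t\ge0\,|\,X^\alpha(t,v)\notin\cS\}.
\end{align}
A \emph{lottery} is a Borel probability measure on $\cR$.

\begin{problem}[Blind Game of Degree]
For a set $\cK\subset\cS$ of possible starts, determine
\begin{align}
V(\cK)=\sup_\alpha\,\inf_{v\in\cR}T(\alpha,v)
\qquad\text{and}\qquad
\Vb(\cK)=\inf_\pi\,\sup_\alpha\,\E_\pi T(\alpha,v),
\end{align}
where $\alpha$ ranges over strategies starting in $\cK$ and $\pi$ ranges over lotteries, and find a lottery that attains $\Vb(\cK)$.
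\end{problem}

We write $V(X_0)$ for $V(\{X_0\})$, so that $V(\cK)=\sup_{X_0\in\cK}V(X_0)$.
This is the full-information value: it is the time that the pursuer can guarantee however much the evader knows.
In $\Vb$ the evader is \emph{blind}.
It receives no measurements at all, whereas the pursuer knows the lottery, chooses its start, and sees the route unfold.
Clearly $V(\cK)\le\Vb(\cK)$.

\subsection{The Dubins Car in Evader-Centric Coordinates}\label{sec:coords}

For the game of \cite{BMS}, we choose units in which the evader's speed $v_e$ and maximum turn rate $\omega_e$ are one.
Then $\cW$ is the disc of radius $\mu\in(0,1)$ and $\cS$ is the disc of radius $\rho>0$, both centered at the origin.
Let $\xi=[x,y]^\top$ be the components of $X$ to the right of and ahead of the evader.
With $w$ expressed in the same frame, and with turn rate $u\in[-1,1]$ (where $u=-1$ is a left turn), we have \cite[Sec.~2.1]{BMS}
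\begin{align}\label{eq:f}
\dot\xi=f(\xi,u,w)=\begin{bmatrix}-yu+w_1\\ xu-1+w_2\end{bmatrix}.
\end{align}
The initial heading is given, and we identify $\xi(0)$ with $X_0$.

\section{Blind Game of Degree Solution}\label{sec:general}

In this section, we prove that $\Vb=V$. Assumption~\ref{ass:main} is in force throughout.

\subsection{Preparatory Results and Definitions}

The dynamics are unchanged by translations of $X$, so we may place the origin at any chosen interior point of $\cS$.
The gauge $\gamma(X)=\inf\{r>0\,|\,X\in r\cS\}$ is then convex, Lipschitz and positively homogeneous, and $\cS=\{\gamma\le1\}$.

\begin{definition}[Trials]
A trial is a triple $(\alpha,r,N)$ consisting of a strategy, a number $r>1$ and a finite horizon $N>0$. Its lifetime is
$\tau(v)=N\wedge\inf\{t\,|\,\gamma(X^\alpha(t,v))\ge r\}$.
\end{definition}

Lifetimes are positive and Borel. Since trajectories are continuous and causal,
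\begin{align}\label{eq:stop}
v=v'\text{ on }[0,t]\ \text{ and }\ \tau(v)\le t\quad\Longrightarrow\quad\tau(v')=\tau(v).
\end{align}
The next lemma is the central step.
The pursuer simulates several trials and moves with the average velocity of those still alive.
As trials expire, it runs the simulation faster, so that the survivors see a slowed copy of the actual route.

\begin{lemma}[Merging]\label{lem:merge}
Consider finitely many trials $(\alpha_i,r_i,N_i)$ with starts $X_i$ and lifetimes $\tau_i$, and weights $p_i>0$ with sum one.
Put $\bar r=\sum_ip_ir_i$.
Then some strategy $\alpha$ starting at $\bar r^{-1}\sum_ip_iX_i$ satisfies
\begin{align}\label{eq:merge}
\bar r\,\inf_{v\in\cR}T(\alpha,v)\ \ge\ \inf_{v\in\cR}\sum_ip_i\tau_i(v).
\end{align}
\end{lemma}

\begin{proof}
Fix a route $v$. We first construct a clock $s$ that converts simulated time into real time.
Let $t_0=0$ and $s_0(t)=t$, and let $I_0$ contain all indices.
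Given $t_j$, $s_j$ and $I_j\neq\emptyset$, put
\[
t_{j+1}=\min_{i\in I_j}\tau_i(v\circ s_j),\qquad I_{j+1}=\{i\in I_j\,|\,\tau_i(v\circ s_j)>t_{j+1}\}.
\]
If $I_{j+1}=\emptyset$, stop with $s=s_j$ and $t_*=t_{j+1}$.
Otherwise, let $s_{j+1}$ agree with $s_j$ on $[0,t_{j+1}]$ and continue with slope $\sum_{i\in I_{j+1}}p_i$.
All slopes lie in $(0,1]$, so each $v\circ s_j$ is a route, and the construction ends after finitely many steps.

Put $\tilde v=v\circ s$ and $\tilde\tau_i=\tau_i(\tilde v)$.
By \eqref{eq:stop}, changing the clock after $t_{j+1}$ does not affect which trials have expired by $t_{j+1}$, or when.
Hence $I_j=\{i\,|\,\tilde\tau_i>t\}$ for $t\in[t_j,t_{j+1})$, and
\begin{align}\label{eq:clock}
s(t)=\sum_ip_i\,(t\wedge\tilde\tau_i)\quad(0\le t\le t_*),\qquad s(t_*)=\sum_ip_i\tau_i(\tilde v).
\end{align}
Let $w_i$ be the control map of $\alpha_i$. Define $\bar\alpha$ by the start $\sum_ip_iX_i$ and by
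\[
\bar w(s(t),v)=\frac{\sum_{i\in I_j}p_i\,w_i(t,\tilde v)}{\sum_{i\in I_j}p_i}\in\cW,\qquad t\in[t_j,t_{j+1}),
\]
with a fixed element of $\cW$ from real time $s(t_*)$ onwards.
If $v'=v$ on $[0,s(t)]$, induction on $j$ and \eqref{eq:stop} show that the two constructions agree up to simulated time $t$.
Thus $\bar w$ is causal.
It is Borel because it is obtained from finitely many compositions and comparisons of Borel maps.

We claim that
\[
X^{\bar\alpha}(s(t),v)=\sum_ip_i\,X^{\alpha_i}(t\wedge\tilde\tau_i,\tilde v),\qquad 0\le t\le t_*.
\]
Both sides agree at $t=0$, and on $(t_j,t_{j+1})$ both have the derivative $\sum_{i\in I_j}p_i\,(w_i(t,\tilde v)-\tilde v(t))$ almost everywhere.
This proves the claim.
By convexity, the right-hand side has gauge at most $\bar r$.
By \eqref{eq:clock}, $\bar\alpha$ therefore keeps $X$ in $\bar r\cS$, against every route, for at least the time on the right of \eqref{eq:merge}.

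Finally, we rescale.
For $v\in\cR$, the profile $\hat v(t)=v(t/\bar r)$ is a route.
Let $\alpha$ start at $\bar r^{-1}\sum_ip_iX_i$ and use the causal control $w(t,v)=\bar w(\bar rt,\hat v)$.
Then $X^\alpha(t,v)=\bar r^{-1}X^{\bar\alpha}(\bar rt,\hat v)$, and \eqref{eq:merge} follows.
\end{proof}

We call a strategy \emph{continuous} if $v\mapsto X^\alpha(\cdot,v)$ is continuous for locally uniform convergence.
A trial with a continuous strategy has a lower semicontinuous lifetime, because $\tau(v)>t$ means that $t<N$ and $\max_{[0,t]}\gamma(X^\alpha(\cdot,v))<r$.
The following approximation is proved in Appendix~\ref{app:approx}.

\begin{lemma}\label{lem:approx}
For every strategy $\alpha$, lottery $\pi$ and $N>0$, there are continuous strategies $\alpha_k$ with the same start such that $X^{\alpha_k}(\cdot,v)\to X^\alpha(\cdot,v)$ uniformly on $[0,N]$ for $\pi$-almost every $v$.
\end{lemma}

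\subsection{Equality of the Blind and Full-Information Values}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $\cK\subset\cS$ be convex with $\cK\cap\inte\cS\ne\emptyset$.
Then there is a lottery $\pi$ such that
\[
\E_\pi T(\alpha,v)\le V(\cK)\qquad\text{for every strategy $\alpha$ starting in $\cK$.}
\]
In particular, $\Vb(\cK)=V(\cK)=\sup_{X_0\in\cK}V(X_0)$.
\end{theorem}

\begin{proof}
We may assume that $V(\cK)<\infty$ and $0\in\cK\cap\inte\cS$.
Let $\mathcal G$ be the convex hull of the functions $v\mapsto\tau(v)-rV(\cK)$, taken over all trials whose strategies are continuous and start in $\cK$.
Each member of $\mathcal G$ is bounded and lower semicontinuous on the compact metrizable space $\cR$.
The merged strategy of Lemma~\ref{lem:merge} starts in $\cK$, since $\cK$ is convex and contains the origin.
Hence each member of $\mathcal G$ has infimum at most zero.

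The continuous functions that lie below some member of $\mathcal G$ thus form a nonempty convex subset of $C(\cR)$ that misses the open cone of strictly positive functions.
By the Hahn--Banach and Riesz theorems, there is a lottery $\pi$ under which all of them have nonpositive mean.
Each member of $\mathcal G$ is an increasing limit of continuous functions, so it also has nonpositive mean.

Now take any strategy $\alpha$ starting in $\cK$, and fix $r>1$ and $N>0$.
Let $\tau_k$ be the lifetime of $(\alpha_k,r,N)$, with $\alpha_k$ from Lemma~\ref{lem:approx}.
Since $\gamma(X^\alpha)\le1$ on $[0,T\wedge N]$, we have $\liminf_k\tau_k\ge T(\alpha,v)\wedge N$ almost surely.
Fatou's lemma gives $\E_\pi[T\wedge N]\le rV(\cK)$.
Let $r\downarrow1$ and $N\to\infty$.
\end{proof}

\begin{corollary}[Concavity]
Under Assumption~\ref{ass:main}, $V$ is concave on $\inte\cS$. If it is finite there, it is therefore continuous there.
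\end{corollary}

\begin{proof}
Let $\alpha_i$ start at $X_i\in\inte\cS$, and place the origin at $\sum_ip_iX_i$.
Lemma~\ref{lem:merge}, with $r_i=r$ and $N_i=N$, gives $rV(0)\ge\sum_ip_i\,(N\wedge\inf_vT(\alpha_i,v))$.
Let $r\downarrow1$ and $N\to\infty$, and optimize each $\alpha_i$.
\end{proof}

\begin{remark}
By stacking relative positions into one vector, Theorem~\ref{thm:main} also covers teams with convex requirements.
Examples are several pursuers that must all keep contact, and one pursuer that must keep several cooperating evaders in view.
It does not cover the requirement that at least one of several pursuers keep contact \cite{BCMS,RR}, which is not convex.
\end{remark}

\section{Game of Degree Solution for the Dubins Car}\label{sec:dubins}

In this section, we solve the game of Section~\ref{sec:coords}.
We construct lotteries whose expected escape times are bounded by affine functions of the start, and then show that the pursuer can guarantee the lower envelope of these functions.

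\subsection{Candidate Optimal Lotteries}

Let
\begin{align}
\beta(\psi)=\cos\psi+\mu\sin^2\psi,\qquad
F(\psi)=\frac{\rho}{1-\mu}+\int_0^\psi\frac{\mu\cos s}{1-\mu\cos s}\,\dd s .
\end{align}
Put $\psi_*=\arccos\frac1{2\mu}$ if $\mu>\frac12$, and $\psi_*=0$ otherwise.
Since $\beta'(\psi)=(2\mu\cos\psi-1)\sin\psi$, the function $\beta$ increases strictly on $[0,\psi_*]$ and decreases strictly on $[\psi_*,\pi]$.
Its maximum $b_*=\beta(\psi_*)$ exceeds one exactly when $\mu>\frac12$.
For $b\in(\mu,b_*]$, define $\psi=\psi(b)$ and $c=c(b)$ by
\begin{align}\label{eq:c}
\begin{aligned}
&b\le1: && \psi=\arccos b, && c=\rho+\sin\psi-b\psi,\\
&b>1: && \beta(\psi)=b,\ \ \psi\in(0,\psi_*], && c=(b-\mu)F(\psi)+(1-\mu\cos\psi)\sin\psi-b\psi .
\end{aligned}
\end{align}
Both are continuous in $b$.
On $\cP=\{(b,\phi)\,|\,\mu<b\le b_*,\ \psi(b)\le\phi\le\pi\}$ we set
\begin{align}\label{eq:U}
L_{b,\phi}(\xi)=\frac{c(b)+b\phi-\sin\phi+n(\phi)^\top\xi}{b-\mu},\qquad
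U(\xi)=\inf_{(b,\phi)\in\cP}L_{b,\phi}(|x|,y).
\end{align}
Since $\sin\phi\ge0$, $U$ is the infimum of the affine functions $L_{b,\phi}(x,y)$ and their mirror images $L_{b,\phi}(-x,y)$.
It is thus concave and upper semicontinuous.
We shall use the identities
\begin{align}\label{eq:ids}
(b-\mu)\,\partial_\phi L_{b,\phi}(\xi)=b-\cos\phi-m(\phi)^\top\xi,\qquad
n(\phi)^\top f(\xi,u,w)=u\,m(\phi)^\top\xi-\cos\phi+n(\phi)^\top w .
\end{align}
For $b>1$ we have $b-\mu=(1-\mu\cos\psi)\cos\psi$, and therefore
\begin{align}\label{eq:Lfocal}
L_{b,\psi}(\xi)=F(\psi)+\frac{y-\mu\sin\psi-x\tan\psi}{1-\mu\cos\psi}.
\end{align}

\begin{definition}[Plans]\label{def:plan}
For $(b,\phi)\in\cP$, the plan $(b,\phi)$ is the following lottery.
\begin{enumerate}
\item Turn with $u=-1$ until time $t_0=\phi-\psi(b)$.
\item If $b>1$, weave until time $t_1=t_0+F(\psi(b))-F(0)$.
That is, define $\psi_t\in[0,\psi(b)]$ by $F(\psi_t)=F(0)+t_1-t$, and reverse the sign of $u$ at the points of a Poisson process on $[t_0,t_1)$ with rate
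\begin{align}\label{eq:rate}
\lambda(t)=\frac{2\mu\cos\psi_t-1}{2\mu\sin\psi_t\cos^2\psi_t}.
\end{align}
\item Continue straight ahead.
\end{enumerate}
The mirrored plan is obtained by replacing $u$ with $-u$.
\end{definition}

Plans with $b\le1$ are deterministic. The rate \eqref{eq:rate} is nonnegative because $\psi_t\le\psi_*$.

\begin{lemma}[Upper Bound]\label{lem:upper}
Under the plan $(b,\phi)$, every pursuer strategy with start $\xi_0\in\cS$ satisfies $\E\,T\le L_{b,\phi}(\xi_0)$.
\end{lemma}

\begin{proof}
We first show that $L_{b,\phi}\ge0$ on $\cS$.
It suffices that $c+b\phi-\sin\phi\ge\rho$.
This expression increases with $\phi\in[\psi,\pi]$, because $b\ge\cos\psi$.
At $\phi=\psi$ it equals $\rho$ if $b\le1$.
If $b>1$, then $F(\psi)-F(0)\ge\mu\sin\psi/(1-\mu\cos\psi)$, so the expression equals
\[
(b-\mu)F(\psi)-\mu\sin\psi\cos\psi\ \ge\ (b-\mu)F(0)\ \ge\ \rho .
\]

Next we construct a process $Z$ with $Z(0)=L_{b,\phi}(\xi_0)$ such that $Z(t)+t$ is a supermartingale.
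During the turn, let $Z(t)=L_{b,\phi-t}(\xi(t))$.
By \eqref{eq:ids}, $(b-\mu)\dot Z=-b+n^\top w$, so $\dot Z\le-1$.
If $b\le1$, let $Z(t)=L_{b,\psi}(\xi(t))$ on the straight leg.
Since $u=0$ and $\cos\psi=b$, we again have $\dot Z\le-1$.

If $b>1$, put $A=1/(1-\mu\cos\psi_t)$ and $B=A\tan\psi_t$, and during the weave let
\[
Z(t)=L_{\beta(\psi_t),\psi_t}(-ux,y)=F(\psi_t)+A\,(y-\mu\sin\psi_t)+uBx .
\]
From $\dot\psi_t=-1/(A\mu\cos\psi_t)$ we obtain
\begin{align}\label{eq:AB}
\dot A=B,\qquad A+\dot B=\frac{A\,(1+\dot\psi_t)}{\cos^2\psi_t}=2\lambda B .
\end{align}
Between reversals, \eqref{eq:f}, \eqref{eq:AB} and $u^2=1$ give
\[
\dot Z=-A-\mu B\sin\psi_t+(uBw_1+Aw_2)+2\lambda uBx\ \le\ -1+2\lambda uBx ,
\]
where we used $uBw_1+Aw_2\le\mu A/\cos\psi_t$.
A reversal changes $Z$ by $-2uBx$ and occurs at rate $\lambda$.
The process $x$ is continuous, and it is adapted to the Poisson process because the strategy is causal.
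The compensator of the jumps therefore cancels the term $2\lambda uBx$, and $Z(t)+t$ is a supermartingale on $[t_0,t_1)$.
As $t\uparrow t_1$, $Z(t)$ converges boundedly to $L_{1,0}(\xi(t_1))$.
We continue with $Z(t)=L_{1,0}(\xi(t))$ on the straight leg, where $\dot Z\le-1$.

At each time, $Z$ is one of the functions $L_{b',\phi'}$ evaluated at $\xi(t)$ or at its mirror image.
Hence $Z(T\wedge N)\ge0$ for every $N$.
Optional stopping gives $\E[T\wedge N]\le Z(0)$, and we let $N\to\infty$.
\end{proof}

\subsection{Trajectories Terminating on the Usable Part and on the $y$-axis}

We now locate the minimizer in \eqref{eq:U}.
When \eqref{eq:c} is differentiated, the terms containing $\psi'(b)$ cancel, leaving
\begin{align}\label{eq:db}
c'(b)+\psi=\begin{cases}0,&b<1,\\ F(\psi),&b>1,\end{cases}
\qquad (b-\mu)\,\partial_bL_{b,\phi}=c'(b)+\phi-L_{b,\phi},
\end{align}
with one-sided derivatives at $b=1$ and $b=b_*$.
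Let $G$ stand for the time that remains after the initial turn.
The two equations
\begin{align}\label{eq:stat}
m(\phi)^\top\xi=b-\cos\phi,\qquad L_{b,\phi}(\xi)=G+\phi-\psi
\end{align}
are equivalent to
\begin{align}\label{eq:char}
\xi=\begin{bmatrix}-1\\0\end{bmatrix}+b\,m(\phi)-(\kappa+\mu\phi)\,n(\phi),\qquad \kappa=c(b)-(b-\mu)(G-\psi).
\end{align}
Let $\Gamma$ be the curve of pairs $(b,G)$ made up of the following three arcs, ordered so that $b$ and $G$ are nondecreasing.
\begin{center}
\begin{tabular}{lllll}
\hline
 & $b$ & $G$ & $\kappa$ & point \eqref{eq:char} at $\phi=\psi$\\
\hline
(A) & $\mu<b<1$ & $0$ & $\rho+\sin\psi-\mu\psi$ & $-\rho\,n(\psi)$\\
(B) & $b=1$ & $0\le G\le F(0)$ & $\rho-(1-\mu)G\in[0,\rho]$ & $[0,-\kappa]^\top$\\
(C) & $1<b\le b_*$ & $F(\psi)$ & $(1-\mu\cos\psi)\sin\psi-\mu\psi$ & $[0,\mu\sin\psi]^\top$\\
\hline
\end{tabular}
\end{center}
The first component of \eqref{eq:char} is $x=q(\phi)\sin\phi$, where
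\begin{align}\label{eq:q}
q(\phi)=\kappa+\mu\phi-\frac{1-b\cos\phi}{\sin\phi},\qquad q'(\phi)=\frac{\beta(\phi)-b}{\sin^2\phi}.
\end{align}
On (A), (B) and (C), the limit of $q$ as $\phi\downarrow\psi$ is $\rho$, $\kappa$ and $0$, respectively.

\begin{lemma}[Unique Minimizer]\label{lem:min}
Let $\xi\in\cS$ satisfy $x\ge0$ and $U(\xi)>0$.
\begin{enumerate}
\item[(i)] If $|\xi|=\rho$, then $y>-\mu\rho$. For all states and radii near $(\xi,\rho)$, the infimum in \eqref{eq:U} is attained in a fixed compact subset of $\cP$.
\item[(ii)] Exactly one triple $(b,G,\phi)$ with $(b,G)\in\Gamma$ and $\psi\le\phi<\pi$ satisfies \eqref{eq:char}. Its pair $(b,\phi)$ is the only minimizer in \eqref{eq:U}. If $x>0$, then $\phi>\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The boundary points with $x\ge0$ and $y\le-\mu\rho$ are $-\rho n(\theta)$ with $0\le\theta\le\arccos\mu$.
At such a point $L_{\cos\psi,\psi}=\rho(1-\cos(\psi-\theta))/(\cos\psi-\mu)$.
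The infimum of this over $\psi\in[0,\arccos\mu)$ is zero, so these points are excluded.
The numerator of $L_{b,\phi}$ extends continuously to $b=\mu$.
There it is at least $\rho+n(\phi)^\top\xi$, with equality only if $\phi=\arccos\mu$.
It can thus vanish only at the excluded point $-\rho n(\arccos\mu)$.
Hence $L_{b,\phi}\to\infty$ as $b\downarrow\mu$, uniformly in $\phi$ and uniformly near $(\xi,\rho)$.

(ii) Let $(b,\phi)$ be any minimizer, and define $G$ by the second equation in \eqref{eq:stat}.
We show that the first equation holds and that $(b,G)\in\Gamma$.
By \eqref{eq:db}, $\partial_bL$ has the sign of $c'(b)+\psi-G$.
At $\phi=\pi$ we have $(b-\mu)\partial_\phi L=b+1+x>0$.
Hence $\phi<\pi$ and $\partial_\phi L\ge0$ at the minimizer.

Suppose first that $\phi=\psi$.
\begin{itemize}
\item If $b<1$, then $G=U(\xi)>0$ and so $\partial_bL<0$. Since $\psi(b)$ is decreasing, $b$ can be increased within $\cP$, which contradicts minimality.
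\item If $b=1$, then $\phi=0$, and $\partial_\phi L\ge0$ gives $x=0$. The function $\phi-\sin\phi+y\cos\phi$ is minimal at $0$, so $y\le0$. Thus $G=(\rho+y)/(1-\mu)\in[0,F(0)]$.
\item If $b>1$, then $b$ can be decreased within $\cP$, so $G\ge F(\psi)$. By \eqref{eq:Lfocal}, $D=y-\mu\sin\psi-x\tan\psi\ge0$. However, $0\le(b-\mu)\partial_\phi L=-D\sin\psi-x/\cos\psi$. Thus $D=x=0$ and $G=F(\psi)$.
\end{itemize}
In the two possible cases $x=0$, $\partial_\phi L=0$ and $(b,G)\in\Gamma$.

Suppose next that $\phi>\psi$, so that $\partial_\phi L=0$ and \eqref{eq:char} holds.
If $b<b_*$, the one-sided conditions in $b$ say exactly that $(b,G)\in\Gamma$.
If $b=b_*$, the condition from the left leaves one further possibility, namely $G>F(\psi_*)$.
In that case $q$ starts from a negative value and decreases, by \eqref{eq:q}.
This contradicts $x\ge0$.

It remains to show that there is at most one triple.
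If $\xi=0$, then \eqref{eq:stat} gives $b=\cos\phi$, so $\phi=\psi$, and the table leaves only $(b,G,\phi)=(1,F(0),0)$.
Otherwise, write $[1+x,y]^\top=R\,m(\vartheta)$ with $R>1$ and $|\vartheta|<\pi/2$.
The table shows that $\kappa+\mu\phi\ge\kappa+\mu\psi\ge0$.
Hence \eqref{eq:char} gives $\kappa+\mu\phi=\sqrt{R^2-b^2}$ and $\phi=\vartheta+\arccos(b/R)$, and so
\begin{align}\label{eq:polar}
\mu\vartheta=\sqrt{R^2-b^2}-\mu\arccos(b/R)-\kappa .
\end{align}
Put $R_b=1$ for $b\le1$ and $R_b=\sqrt{1+\mu^2\sin^2\psi}$ for $b>1$.
On (C), $R_b$ is strictly increasing and $R_b^2=b^2+(\kappa+\mu\psi)^2$.
Every triple therefore has $R_b\le R$, and all earlier points of $\Gamma$ have $R_b<R$.
On (A) and (C), differentiating the entries of the table gives $\dd\kappa/\dd b=-(b-\mu)/\sqrt{R_b^2-b^2}$.
The right-hand side of \eqref{eq:polar} thus has the derivative
\[
(b-\mu)\bigg(\frac1{\sqrt{R_b^2-b^2}}-\frac1{\sqrt{R^2-b^2}}\bigg),
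\]
which is positive when $R_b<R$. On (B), it increases strictly with $G$.
It therefore increases strictly along $\Gamma$ up to the pair $(b,G)$ of any triple.
Two triples must share $(b,G)$, and then they also share $\phi$.
\end{proof}

\begin{remark}\label{rem:regions}
For $x\ge0$, let $\ell=\sqrt{(1+x)^2+y^2-1}$ and $\phi_1=\arctan\frac y{1+x}+\arctan\ell$.
Where $U>0$, the monotonicity just proved shows that the minimizer lies on (A) if $\ell-\mu\phi_1>\rho$, on (C) if $\ell-\mu\phi_1<0$, and on (B) otherwise.
In the last case $U=(\rho+\phi_1-\ell)/(1-\mu)$.
The inequality $\ell\ge\mu\phi_1$ for $\mu\le\frac12$ is \cite[Lem.~1]{BCMS}.
\end{remark}

\subsection{The Value of the Game}

The next lemma says that the pursuer can prevent $U$ from decreasing faster than time passes.

\begin{lemma}[Pursuer's Response]\label{lem:tangent}
Let $\xi\in\cS$ satisfy $U(\xi)>0$, and let $u\in[-1,1]$.
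Then there is $w$ with $|w|\le\mu$ such that $f=f(\xi,u,w)$ satisfies $\xi+\varepsilon f\in\cS$ and $U(\xi+\varepsilon f)\ge U(\xi)-\varepsilon-o(\varepsilon)$ as $\varepsilon\downarrow0$.
\end{lemma}

\begin{proof}
By symmetry, let $x\ge0$. Take the triple of Lemma~\ref{lem:min}, and put $a=b-\cos\phi=m(\phi)^\top\xi\ge0$.
By Danskin's theorem \cite{Danskin}, the directional derivative of a minimum over a compact family of affine functions is the least derivative among the members that attain the minimum.
By Lemma~\ref{lem:min}, these are $L_{b,\phi}$ and, if $x=0$, its mirror image.

If $x>0$ or $\phi=0$, only one function is involved.
We take $w=\mu n(\phi)$, and \eqref{eq:ids} gives the derivative $-1+(1+u)a/(b-\mu)\ge-1$.

If $x=0$ and $\phi>0$, we claim that $\beta(\phi)\le b$.
If $\phi=\psi$, then $b>1$ by the proof of Lemma~\ref{lem:min}, and equality holds.
If $\phi>\psi$ and $\beta(\phi)>b$, then $\beta>b$ on $(\psi,\phi]$, since $\beta(\psi)\ge b$ and $\beta$ is unimodal.
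Then \eqref{eq:q} gives $q(\phi)>0$, contrary to $x=0$.
This proves the claim.
Since $a=y\sin\phi$, it means that $y\ge\mu\sin\phi$.
We take $w=\mu[u\sin\phi,\cos\phi]^\top$, so that $f=[-u(y-\mu\sin\phi),\,\mu\cos\phi-1]^\top$.
Both derivatives are then at least
\[
\frac{-(y-\mu\sin\phi)\sin\phi+(\mu\cos\phi-1)\cos\phi}{b-\mu}=-1 .
\]

It remains to show that $\xi^\top f<0$ when $|\xi|=\rho$.
For both choices of $w$,
\[
\xi^\top f=-\mu x\sin\phi-y(1-\mu\cos\phi),
\]
which is negative if $y>0$.
Let $y\le0$. Then $x>0$ and $\phi>\psi$ by Lemma~\ref{lem:min}, so $a>0$.
From $a=x\cos\phi+y\sin\phi$ we get $\cos\phi>0$, and hence $g=-n(\phi)^\top\xi=x\sin\phi-y\cos\phi>0$.
By \eqref{eq:char}, $(a,g)$ is the endpoint of the curve
\[
a(s)=b-\cos s,\qquad g(s)=\kappa+\mu s-\sin s,\qquad \psi\le s\le\phi .
\]
The slope $\dd g/\dd a=(\mu-\cos s)/\sin s$ increases with $s$.
Thus $g$ is convex in $a$, and $a^2+(g_+)^2$ is strictly convex in $a$.
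The latter equals $\rho^2$ at $s=\phi$.
It is at most $\rho^2$ at $s=\psi$: on (A) and (B) we have $a(\psi)=0$ and $g(\psi)\le\rho$, and on (C) we have $g(\psi)<0$ and $0<a(\psi)<a(\phi)\le\rho$.
Its derivative at $s=\phi$ is therefore positive. Since $y=a\sin\phi-g\cos\phi$, this reads
\[
0<a\sin\phi+g(\mu-\cos\phi)=y+\mu g=-\xi^\top f ,
\]
as required.
\end{proof}

\begin{theorem}\label{thm:dubins}
Consider the game of Section~\ref{sec:coords} with any $\rho>0$ and $0<\mu<1$.
\begin{enumerate}
\item[(i)] The value is $V(\xi)=U(\xi)$ for all $\xi\in\cS$, with $U$ given by \eqref{eq:U}.
\item[(ii)] Let $\cK\subset\cS$ be compact and convex, let $\xi^*$ maximize $U$ over $\cK$, and assume that $U(\xi^*)>0$.
Let $(b,\phi)$ be the minimizer in \eqref{eq:U} at $\xi^*$.
Then $\Vb(\cK)=U(\xi^*)$, and an optimal lottery is given by one toss of a possibly biased coin between the plan $(b,\phi)$ and the mirrored plan.
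\end{enumerate}
Both statements also hold if the pursuer must move at exactly the speed $\mu$.
\end{theorem}

\begin{proof}
(i) Since $\inf_vT\le\E\,T$ for every lottery, Lemma~\ref{lem:upper} and its mirror image give $0\le V\le U$.
Lemma~\ref{lem:tangent} is the stability property needed for the extremal aiming method of Krasovskii and Subbotin \cite{KS}.
In Appendix~\ref{app:aim} we use it to construct strategies of constant speed $\mu$ whose guaranteed times approach $U(\xi)$.

(ii) Let $p$ and $\tilde p$ be the gradients of the affine functions that attain $U$ at $\xi^*$, with $p=\tilde p$ if there is only one.
As $\xi^*$ is a maximizer, Danskin's theorem gives $\min\{p^\top(\xi-\xi^*),\tilde p^\top(\xi-\xi^*)\}\le0$ for all $\xi\in\cK$.
By the minimax theorem, some $\theta\in[0,1]$ satisfies $(\theta p+(1-\theta)\tilde p)^\top(\xi-\xi^*)\le0$ on $\cK$.
Choose the corresponding plans with probabilities $\theta$ and $1-\theta$.
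Lemma~\ref{lem:upper} then gives $\E\,T\le U(\xi^*)$ from every start in $\cK$, while $\Vb(\cK)\ge V(\xi^*)=U(\xi^*)$.
\end{proof}

For a known start no coin is needed. If in addition $\mu\le\frac12$, then $b\le1$, and the optimal route is deterministic.

\subsection{Necessity of Random Chattering for $\mu>\frac12$}

By \eqref{eq:q}, the curves of family (C) meet the $y$-axis tangentially, at heights $0<y\le\mu\sin\psi_*=\sqrt{\mu^2-1/4}$.
This segment is the focal line.
We now show that the weave of Definition~\ref{def:plan} is the only optimal way to start from it without measurements.

\begin{theorem}\label{thm:unique}
In the game of Section~\ref{sec:coords}, let $\frac12<\mu<1$ and $\xi_0=[0,\mu\sin\psi_0]^\top$, where $0<\psi_0\le\psi_*$ and $|\xi_0|<\rho$.
Put $t_1=F(\psi_0)-F(0)$, and define $\psi_t$ and $\lambda$ as in Definition~\ref{def:plan}.
Under every lottery that attains $\Vb(\{\xi_0\})=F(\psi_0)$, the following holds after $u$ is modified on a null set of times.
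On $[0,t_1)$, $u$ is a Markov process on $\{-1,1\}$ that changes sign at rate $\lambda(t)$, and on $(t_1,F(\psi_0))$ it is zero.
In particular, the evader almost surely reverses its turn infinitely often before time $t_1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:min} and Theorem~\ref{thm:dubins}, the value is $V_0=F(\psi_0)$.
The pursuer can read $u(t)$ causally, for almost all $t$, as the upper left derivative of the heading.

\emph{Step 1: The evader turns at full rate.}
Let the pursuer use $w=[yu,\sqrt{\mu^2-y^2u^2}]^\top$ while $y>0$.
This keeps $x=0$ and gives $\dot y=-1+\sqrt{\mu^2-y^2u^2}$.
The state reaches the origin at a time
\[
t'\ \ge\ \int_0^{\mu\sin\psi_0}\frac{\dd y}{1-\sqrt{\mu^2-y^2}}=t_1,
\]
with equality only if $|u|=1$ almost everywhere on $[0,t_1]$.
Afterwards, let the pursuer use the inertial velocity $\mu v$.
Then $X(t)=-(1-\mu)\int_{t'}^tv$, so $T\ge t'+F(0)$, with equality only if the evader drives straight in between.
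An optimal lottery therefore has, almost surely, $|u|=1$ on $[0,t_1]$ and a constant velocity $e=v(t_1)$ on $[t_1,V_0]$.
On these routes $y(t)=\mu\sin\psi_t$ before $t_1$.
The pursuer's velocity is then $\mu\nu_t$, where $\nu_t$ is the unit vector with evader-centric components $[u\sin\psi_t,\cos\psi_t]^\top$.

\emph{Step 2: The pursuer moves along the expected final heading.}
Let $\hat w$ be any causal control.
Let the pursuer use the inertial velocity $(1-\varepsilon)\mu\nu_t+\varepsilon\hat w$ until $t_1$, and $\mu v$ afterwards.
For small $\varepsilon$ there is no escape before $t_1$, and $X(t_1)=\varepsilon Q$ with $Q=\int_0^{t_1}(\hat w-\mu\nu_t)\,\dd t$.
Choose a constant $C$ with $|Q|\le(1-\mu)C$.
There is then no escape before $V_0-C\varepsilon$ either, and
\[
|X(V_0-C\varepsilon)|=\rho-(1-\mu)C\varepsilon-\varepsilon\,e^\top Q+O(\varepsilon^2).
\]
Since $|\dot X|=1-\mu$ after $t_1$, we get $T\ge V_0+\varepsilon\,e^\top Q/(1-\mu)-O(\varepsilon^2)$, uniformly over these routes.
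Optimality gives $\E[e^\top Q]\le0$.

Let $(\mathcal F_t)$ be the usual augmentation of the filtration of the route, and let $M_t=\E[e\,|\,\mathcal F_t]$ be right-continuous with left limits.
We have shown that $\E\int_0^{t_1}M_t^\top(\hat w-\mu\nu_t)\,\dd t\le0$.
Let $\hat w$ have length $\mu$ and point along a slightly delayed sample of $M$.
As the delay and the sampling period tend to zero, we obtain $\E\int_0^{t_1}(|M_t|-M_t^\top\nu_t)\,\dd t\le0$.
Thus $M_t=|M_t|\nu_t$ for almost all $t$, almost surely.

\emph{Step 3: The martingale property determines the rate.}
Let $M^x$ and $M^y$ be the evader-centric components of $M$.
By Step 2, $M^x=uM^y\tan\psi_t$ almost everywhere.
Integration by parts in the rotating frame shows that
\[
M^y_t-\int_0^tuM^x\,\dd s\qquad\text{and}\qquad M^x_t+\int_0^tuM^y\,\dd s
\]
are martingales.
Let $A$ and $B$ be as in \eqref{eq:AB}.
The drift of $M^y$ is $M^y\tan\psi_t$, and $\dot A=A\tan\psi_t$, so $M^y/A$ is a martingale.
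Its value at $t_1$ is the constant $1-\mu$.
Hence $M^y=(1-\mu)A$, and $M^x=(1-\mu)Bu$ almost everywhere.

We may therefore take $u=M^x/((1-\mu)B)$, which is right-continuous on $[0,t_1)$ with values in $\{-1,1\}$.
The drift of $Bu$ is $-Au$, so by \eqref{eq:AB} the drift of $u$ is $-2\lambda u$. Consequently
\[
\E[u(t)\,|\,\mathcal F_s]=u(s)\exp\Big(-2\int_s^t\lambda\Big),\qquad 0\le s\le t<t_1 .
\]
For a process with values $\pm1$, these conditional means determine the conditional laws, which are those of the stated Markov process.
Finally,
\[
\lambda(t)\sim\frac{2\mu-1}{2(1-\mu)}\,\frac1{t_1-t}\qquad(t\uparrow t_1),
\]
so $\lambda$ is not integrable and there are infinitely many reversals almost surely.
\end{proof}

\section{Illustrative Analysis of the Solution}\label{sec:analysis}

In this section, we work out the case of a completely hidden pursuer, compare the value with the earlier solution, and show that Assumption~\ref{ass:main}(iii) cannot be dropped.

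\subsection{Specialization to a Pursuer That May Start Anywhere}

Let $\cK=\cS$ in the Dubins game, and put $y_*=\min\{\rho,1\}$ and $\phi_*=2\arctan y_*$.
Let the evader toss a fair coin, turn left or right through the angle $\phi_*$, and drive straight.
By Lemma~\ref{lem:upper}, for every $\mu\in(0,1)$,
\begin{align}\label{eq:hidden}
V(\cS)=\Vb(\cS)\ \le\ \max_{|y|\le\rho}\frac{\rho+\phi_*-\sin\phi_*+y\cos\phi_*}{1-\mu}=\frac{\rho+\phi_*-y_*}{1-\mu}.
\end{align}
Remark~\ref{rem:regions}, applied at $[0,y_*]^\top$, shows that equality holds whenever $\mu\phi_*\le y_*$.
For example, if $\rho\ge1$ and $\mu\le2/\pi$, then a random quarter turn is optimal and the value is $(\rho+\frac\pi2-1)/(1-\mu)$.

The coin matters.
Against any fixed route, the pursuer can use $w=\mu v$ and choose its start so that $X=0$ at time $\rho/(1-\mu)$.
It then keeps contact until time $2\rho/(1-\mu)$, which for large $\rho$ is almost twice as long.

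\subsection{Value Function Compared to the Earlier Solution}

Families (A) and (B) are the trajectories of \cite[Thms.~1 and~2]{BMS}.
For $\mu>\frac12$, \cite[Thm.~3, Rems.~8 and~10]{BMS} has the evader drive straight when the pursuer is a short distance $y>0$ directly ahead.
This allows the pursuer the time $(\rho+y)/(1-\mu)$.
Even the deterministic plan $(1,2\arctan y)$ guarantees the strictly smaller time $(\rho+2\arctan y-y)/(1-\mu)$, so that part of the solution is not optimal.

The difference is visible in the examples of \cite[Sec.~4.3]{BMS}, which use $v_p=\omega_e=1$ and unit radius.
For $v_e=2$, our units give $\mu=\rho=\frac12$, and \eqref{eq:hidden} yields the maximal value $4\arctan\frac12\approx1.85$, as reported there.
For $v_e=1.5$ we have $\mu=\rho=\frac23$, and \eqref{eq:hidden} bounds the value everywhere by $6\arctan\frac23<3.53$.
The reported maximum is $3.73$.

\subsection{A Maneuver That Cannot Be Postponed}

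Let $d=1$, $\cS=\cW=[-1,1]$, $\cK=\{0\}$ and $\cR=\{v,-v\}$, where $v$ is the tent function of height $5$ supported on $[1,2]$.
Parts (i) and (ii) of Assumption~\ref{ass:main} hold.
Any strategy produces the same $X(1)$ on both routes, and one of them then gives $|X(2)|\ge\frac32$. Thus $V\le2$.
A pursuer that bets on $v$ can move to $X(1)=1$ and then use $w=\min\{v,1\}$.
If the bet is right, $X$ remains in $[-\frac35,1]$ forever.
Under any lottery, this bet or its mirror image succeeds with probability at least $\frac12$, so $\Vb=\infty$.

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{ass:main}, and for convex sets of starts that meet the interior of the surveillance region, a route drawn at random in advance attains the full-information escape time in expectation.
For the prying pedestrian game we obtained the value and optimal lotteries for all parameters, and identified the speed ratio $1/2$ with the onset of a focal line and of random chattering.
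The evader's guarantee concerns the mean, and individual plays may last longer.
Obstacles, pursuers with inertia, and teams in which one pursuer suffices lie outside the merging argument, and the cost of blindness in those games is not determined here.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

Let $h=N/k$. For $j=1,\dots,k$, put
\[
a_j(v)=\frac1h\int_{(j-1)h}^{jh}w(t,v)\,\dd t\in\cW,\qquad v^j=v(\cdot\wedge jh)\in\cR .
\]
By causality, $a_j(v)=a_j(v^j)$.
Continuous functions on $\cR$ are dense in $L^1$ of the law of $v^j$.
Composing with the projection onto $\cW$, we find a continuous $\hat a_j:\cR\to\cW$ with $\E_\pi|\hat a_j(v^j)-a_j(v)|\le1/k$.
Let $\alpha_k$ use $\hat a_j(v^j)$ on $[jh,(j+1)h)$, and a fixed element of $\cW$ at all other times.
This strategy is causal and continuous, and
\[
\E_\pi\max_{[0,N]}|X^{\alpha_k}-X^\alpha|\ \le\ h\operatorname{diam}\cW+h\sum_{j=1}^k\E_\pi|\hat a_j(v^j)-a_j(v)|\ \le\ h\,(\operatorname{diam}\cW+1).
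\]
A subsequence therefore converges almost surely. \hfill$\blacksquare$

\section{Pursuer Strategy in Theorem~\ref{thm:dubins}}\label{app:aim}

The set $\mathcal H=\{(\xi,s)\,|\,\xi\in\cS,\ s\le U(\xi)\}$ is closed and convex, and $U\le L_{1,0}\le2\rho/(1-\mu)$ on $\cS$.
Below, $C$ denotes constants that depend only on $\rho$ and $\mu$.

Given a start $\xi_1\in\cS$ and a step $h\in(0,1)$, put $z(t)=(\xi(t),U(\xi_1)-t)$.
At time $jh$, let $\bar z=(\bar\xi,\bar s)$ be the point of $\mathcal H$ nearest to $z(jh)$, and let $\zeta=z(jh)-\bar z$ and $d_j=|\zeta|$.
The pursuer takes the velocity $w$ of length $\mu$ that points along $\bar\xi-\xi(jh)$, or a fixed such velocity if this vector is zero.
It holds that inertial velocity for one step.
This rule is Borel and causal.

Suppose that $d_j<U(\xi_1)-jh$. Then $U(\bar\xi)\ge\bar s>0$.
For each $u$, Lemma~\ref{lem:tangent} provides $\bar w$ such that $\bar z+\varepsilon(f(\bar\xi,u,\bar w),-1)$ is within $o(\varepsilon)$ of $\mathcal H$.
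Hence $\zeta^\top(f(\bar\xi,u,\bar w),-1)\le0$.
Replacing $\bar w$ by $w$ cannot increase this expression.
Replacing $\bar\xi$ by $\xi(jh)$ leaves it unchanged, because by \eqref{eq:f} the change in $f$ is orthogonal to $\xi(jh)-\bar\xi$.
Thus $\zeta^\top(f(\xi(jh),u,w),-1)\le0$ for all $u$.
During the step, $z$ and the evader-centric components of $w$ change by at most $Ch$, so $d_{j+1}^2\le d_j^2+Ch^2$.
Since $d_0=0$, induction gives, against every route,
\begin{align}\label{eq:aim}
|\xi(t)|\le\rho+C\sqrt h\qquad\text{for }0\le t\le U(\xi_1)-C\sqrt h .
\end{align}

It remains to remove the excess over $\rho$.
Let $U(\xi_0)>0$, and let the pursuer first move for a short time $\delta$ with a constant velocity of length $\mu$, chosen as $-\mu\xi_0/\rho$ if $|\xi_0|=\rho$.
In that case the range initially changes at the rate $-\mu-y_0/\rho$, which is negative by Lemma~\ref{lem:min}(i).
In all cases there is $\eta>0$ such that, for small $\delta$ and every route, $\xi$ stays in $\cS$ on $[0,\delta]$ and $|\xi(\delta)|\le\rho'=\rho-\eta\delta$.
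From $\xi(\delta)$ the pursuer applies the rule above for the radius $\rho'$, with $h$ so small that the errors in \eqref{eq:aim} are at most $\eta\delta$.
This guarantees $T\ge U_{\rho'}(\xi(\delta))-\eta\delta$, where $U_{\rho'}$ is \eqref{eq:U} for the radius $\rho'$.
By Lemma~\ref{lem:min}(i), $U$ is jointly continuous in the state and the radius near $(\xi_0,\rho)$.
The guarantee therefore tends to $U(\xi_0)$ as $\delta\downarrow0$, uniformly over routes. \hfill$\blacksquare$

\end{document}
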